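# Which Base Losses Give Tight and Fast Bounds for Multi-Label Ranking?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ranking loss applies a base loss to every pair of a relevant and an irrelevant label. When the labels are balanced, its generalization bounds do not depend on the number of labels $c$. We ask which base losses keep such bounds, up to logarithmic factors, when only some of the pairs are compared. For linear predictors of norm at most $B$ and $n$ examples, we give a complete answer: a bound $\mathrm{poly}(B,\log c)/n^{\Omega(1)}$ holds if and only if the base loss is a polynomial. For polynomials of degree at least two, the optimal rate is $\sqrt{\log c/n}$, whereas existing vector-contraction inequalities give $\sqrt{c/n}$. The squared loss also has a fast $\widetilde O(B^2/n)$ bound, and no margin loss has one. When $B$ is fixed, a bound $\mathrm{polylog}(c)/n^{\Omega(1)}$ holds for analytic base losses and requires derivatives of every order. The lower bounds already hold when relevant and irrelevant labels are matched in index order. We prove them by turning two-server private information retrieval schemes into learning problems whose generalization gap is a high-order finite difference of the base loss.

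## 1. Introduction

Multi-label learning assigns several labels to each instance, and a common way to train a predictor is to make relevant labels outscore irrelevant ones. The Ranking loss does this by averaging a base loss over all such pairs. Their number is quadratic in the number of labels $c$, so it is natural to use only some of them. Losses on selected pairs also arise in constraint classification and label ranking (Har-Peled et al., 2002; Dekel et al., 2003).

Zhang & Zhang (2025) proposed that smoothness of the base loss yields generalization bounds with only logarithmic dependency on $c$, together with a fast rate in $n$. Their argument for the Ranking loss does not use which pairs are compared. Their analysis of Macro-Averaged AUC also suggests a simple way to compare fewer pairs, namely to match positives with negatives until one side runs out. Applying this device to labels gives a Ranking loss with linear cost. Two questions follow: 1) which base losses give bounds logarithmic in $c$ for such a loss, and 2) whether smoothness still gives a fast rate.

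In this paper we show that the answer to the first question is algebraic, and that the answer to the second is no. Our main contributions are:

- We prove an optimal $O(\sqrt{\log c/n})$ bound for polynomial base losses and a fast bound for the squared loss. For every continuous base loss, $O(\log c)$ examples suffice at fixed norm and accuracy.
- We prove that polynomials are the only continuous base losses whose sample complexity is polynomial in the norm, $\log c$ and the inverse accuracy. Even at a fixed norm, no finite order of smoothness gives a polynomial rate.
- We show that fast bounds fail for all margin losses. For the 0-1 loss with a margin comparator, we prove a superpolynomial lower bound against every learning algorithm.

## 2. Related Work

Wu & Zhu (2020) and Wu et al. (2021) analyzed multi-label ranking through the vector-contraction inequality of Maurer (2016). For the losses studied here, that inequality and the $\ell_\infty$ methods of Lei et al. (2019) and Foster & Rakhlin (2019) give $\widetilde O(\sqrt{c/n})$. The smooth-loss analysis of Srebro et al. (2010), extended to several outputs by Reeve & Kabán (2020), gives the fast rate $\widetilde O(c/n)$. Zhang & Zhang (2025) state bounds without these factors of $c$, which we discuss in Remark 4.7. Magen & Shamir (2023) proved exponential lower bounds for vector-valued linear predictors under specially constructed multivariate losses. Our lower bounds concern an average of a given univariate loss.

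The closest work in method is that of Briët et al. (2017). They showed that failures of uniform convergence for low-influence functions on the Boolean cube are equivalent to locally decodable codes. In their setting, pairwise functions need only logarithmically many samples, by the lower bound for binary two-query codes (Kerenidis & de Wolf, 2004). Here each label carries a weight vector, which acts as a symbol from a large alphabet, and the base loss determines whether that alphabet can be exploited.

Our upper bounds adapt the matrix method for two-query codes (Ben-Aroya et al., 2008), tensor features (Shalev-Shwartz et al., 2011) and spectral sparsification (Spielman & Srivastava, 2011). Our main lower bound uses the retrieval scheme of Dvir & Gopi (2016), which rests on Barrington et al. (1994) and Grolmusz (2000). We use it in a simplified form close to those of Liu et al. (2017) and Alon et al. (2025). We also use an older scheme (Chor et al., 1998; Babai et al., 2003). We claim no new retrieval scheme. The new ingredient is the reduction to finite differences, from which the classification of base losses follows.

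## 3. Preliminaries

Write $[n]=\{1,\dots,n\}$. The dataset $D=\{(\boldsymbol x_i,\boldsymbol y_i)\}_{i\in[n]}$ is drawn i.i.d. from a distribution on $\mathcal X\times\{-1,+1\}^c$, where $c\ge3$. The relevant and irrelevant labels of $\boldsymbol y$ form the sets $Y^+$ and $Y^-$.

### 3.1. Multi-Label Learning

Fix maps $\phi_1,\dots,\phi_c$ from $\mathcal X$ into the unit ball of a Euclidean space of any finite dimension, and let

$$\mathcal F_B=\{\boldsymbol f=(f_1,\dots,f_c): f_j(\boldsymbol x)=\langle \boldsymbol w_j,\phi_j(\boldsymbol x)\rangle,\ \|\boldsymbol w_j\|_2\le B\}.$$

The expected and empirical risks are denoted by $R(\boldsymbol f)$ and $\widehat R_D(\boldsymbol f)$.

### 3.2. Related Evaluation Metrics

A *comparison rule* assigns to each $\boldsymbol y$ a set $E(\boldsymbol y)\subseteq Y^+\times Y^-$. Together with a base loss $\ell_b:\mathbb R\to\mathbb R$, it defines

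$$\ell_E(\boldsymbol f(\boldsymbol x),\boldsymbol y)=\frac1{|E(\boldsymbol y)|}\sum_{(p,q)\in E(\boldsymbol y)}\ell_b\big(f_p(\boldsymbol x)-f_q(\boldsymbol x)\big).$$

**Ranking Loss**: $E(\boldsymbol y)=Y^+\times Y^-$.

**Matched Ranking Loss**: $E(\boldsymbol y)$ pairs the $t$-th smallest element of $Y^+$ with the $t$-th smallest element of $Y^-$, for each $t\le\min\{|Y^+|,|Y^-|\}$.

### 3.3. Related Complexity Measures

**Definition 3.1** (Rademacher complexity). With independent uniform signs $\epsilon_i$,

$$\hat{\mathfrak R}_D(\mathcal L_E)=\mathbb E_{\boldsymbol\epsilon}\sup_{\boldsymbol f\in\mathcal F_B}\Big|\frac1n\sum_{i=1}^n\epsilon_i\,\ell_E(\boldsymbol f(\boldsymbol x_i),\boldsymbol y_i)\Big|.$$

The next two quantities measure how far the base loss is from a polynomial.

**Definition 3.2** (Approximation error). $\mathcal E_k$ is the uniform distance on $[-2B,2B]$ from $\ell_b$ to the polynomials of degree at most $k$.

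**Definition 3.3** (Central difference). For an integer $s\ge1$, a center $b$ and a step $\eta>0$,

$$\Delta_s(b,\eta)=2^{1-2s}\sum_{u=0}^{2s}(-1)^u\binom{2s}{u}\ell_b\big(b+(2s-2u)\eta\big).$$

## 4. Tighter and Faster Bounds for Polynomial Base Losses

In this section we state our assumptions, prove an inequality for polynomial base losses, and derive generalization bounds from it. **All proofs are in the appendix.**

**Assumption 4.1.** The base loss is continuous. We write $M=\max_{|t|\le 2B}|\ell_b(t)|$.

**Assumption 4.2** (Balance). Almost surely, $E(\boldsymbol y)$ is nonempty and every label belongs to at most $3|E(\boldsymbol y)|/c$ of its pairs.

For both losses of Section 3.2, balance means $|Y^+|,|Y^-|\ge c/3$. It is assumed throughout the paper, and continuity is assumed in Sections 4 and 5.

Let $\kappa$ be any number with $|E(\boldsymbol y)|\ge c^2/\kappa$ almost surely. Necessarily $\kappa\ge4$. One may take $\kappa=9/2$ for the Ranking loss, and $\kappa=3c$ for every rule.

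**Lemma 4.3.** *Let $\ell_b(t)=\sum_{e=0}^ka_et^e$, and put $|\ell_b|_B=\sum_e|a_e|(2B)^e$. Then $|\ell_b|_B\le4^kM$ and*

$$\hat{\mathfrak R}_D(\mathcal L_E)\le 7\,|\ell_b|_B\sqrt{\frac{\ln\kappa}{n}}.$$

**Theorem 4.4.** *For every continuous base loss and every $k\ge0$,*

$$\mathbb E\sup_{\boldsymbol f\in\mathcal F_B}|R(\boldsymbol f)-\widehat R_D(\boldsymbol f)|\le2\mathcal E_k+28\cdot4^kM\sqrt{\frac{\ln\kappa}{n}}.$$

*In particular, for fixed $\ell_b$, $B$ and $\varepsilon>0$, the left side is at most $\varepsilon$ once $n\ge C\ln c$. If $\ell_b$ is real analytic on a neighborhood of $[-2B,2B]$, it is at most $C(\ln c/n)^\alpha$, with $C,\alpha>0$ depending only on $\ell_b$ and $B$.*

**Theorem 4.5.** *Let $\ell_b(t)=(t_0-t)^2$ and $0<\delta<1$. With probability at least $1-\delta$, every $\boldsymbol f\in\mathcal F_B$ satisfies*

$$R(\boldsymbol f)\le2\widehat R_D(\boldsymbol f)+\frac{96(t_0^2+3B^2)\ln(cn/\delta)}{n}.$$

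*Remark* 4.6. The full Ranking loss needs no algebraic condition. Each of its pairs has weight at most $9/(2c^2)$. If $\ell_b$ is $\rho$-Lipschitz, subtract $\ell_b(0)$ and apply the scalar contraction principle to each ordered pair separately. This bounds the expected uniform gap by $36\rho B/\sqrt n$. The phenomena below therefore come from comparing fewer pairs.

*Remark* 4.7. Equation (8) of Zhang & Zhang (2025) evaluates a supremum as though all the $\boldsymbol w_j$ were equal. With separate constraints $\|\boldsymbol w_j\|\le B$ and orthonormal features, its value is $B/\sqrt n$ rather than $B/\sqrt{nc}$. For $\mathcal F_B$, their argument therefore gives $\widetilde O(\sqrt{c/n})$ and $\widetilde O(c/n)$.

Some balance condition is needed to do better. Take constant features, one uniformly random relevant label, the squared hinge loss and $n\le c/4$. Give score $+1$ to the labels seen as relevant and $-1$ to the others. The empirical Ranking loss is then at most $1/4$, and the risk is at least $3/4$.

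## 5. Lower Bounds for Non-Polynomial Base Losses

In this section we introduce a class of codes, convert them into lower bounds, and classify base losses.

Let $G(B,c,n)$ be the supremum of $\mathbb E\sup_{\mathcal F_B}|R-\widehat R_D|$ over all rules, feature maps and distributions satisfying Assumption 4.2. Let $G^\circ(B,c,n)\le G(B,c,n)$ be the same supremum restricted to the Matched Ranking loss and to plain linear predictors, $\phi_j(\boldsymbol x)=\boldsymbol x$. Our upper bounds apply to $G$ and our lower bounds to $G^\circ$.

**Definition 5.1** (Shift code). An $(N,m,d,s,\lambda)$ shift code, with $N\ge2$, consists of:

- shifts $\tau_i\in\{0,\dots,m-1\}$ and read sets $I_i\subseteq[d]$ of size $s\ge1$, for $i\in[N]$;
- an active set $A\subseteq\mathbb Z_m$;
- a word $a^\sigma:\mathbb Z_m\to\mathbb F_2^d$ for each message $\sigma\in\{0,1\}^N$.

Define

$$\pi_i^\sigma(t)=\sum_{l\in I_i}\big(a_l^\sigma(t+\tau_i)+a_l^\sigma(t)\big)\in\mathbb F_2,\qquad \mu_i(\sigma)=\frac{|\{t\in A:\pi^\sigma_i(t)=1\}|}{m}.$$

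We require a number $\mu_0$ such that $\mu_i(\sigma)\le\mu_0$ whenever $\sigma_i=0$, and $\mu_i(\sigma)\ge\mu_0+\lambda$ whenever $\sigma_i=1$. The code is *one-sided* if $\mu_0=0$.

**Lemma 5.2.** *The following shift codes exist.*

1. *For each $N\ge2$, a code with $m=4^N$, $d=s=1$ and $\lambda=1/2$.*
2. *For all $h,k\ge2$, a one-sided code with $N=h^k$, $\lambda=1/3$ and $\max\{d,\ln(9m)\}\le(hk+1)^{6\sqrt k}$, where $s\ge2$ depends only on $k$.*
3. *For $h\ge2$ and odd $k$, a one-sided code with $N=h^k$, $m\le N^{3h}$, $s=2^{k-1}$, $d\le s\sqrt N$ and $\lambda=2^{-k}$.*

In the reduction, positions become labels, symbols become weight vectors, and the inputs select the bits to be read.

**Lemma 5.3.** *Suppose an $(N,m,d,s,\lambda)$ shift code exists. If $c\ge9m$ and $b^2/2+4sd\eta^2\le B^2$, then*

$$G^\circ(B,c,n)\ge\frac\lambda8\,|\Delta_s(b,\eta)|\,\min\Big\{1,\sqrt{N/n}\Big\}.$$

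The first code shows that the logarithm in Section 4 is necessary.

**Theorem 5.4.** *If $\ell_b$ is not affine on $[-B,B]$, there is $\varepsilon>0$ such that $G^\circ(B,c,n)\ge\varepsilon\min\{1,\sqrt{\ln c/n}\}$ for all $c\ge144$ and all $n$. Hence, for fixed $B>0$ and a fixed polynomial of degree at least two, both $G$ and $G^\circ$ have order $\min\{1,\sqrt{\ln c/n}\}$.*

The second code gives our main result.

**Theorem 5.5.** *For a continuous base loss, the following are equivalent. The inequalities are required for all $B\ge1$, $c\ge3$ and $n\ge1$.*

1. *$\ell_b$ is a polynomial.*
2. *For some $K\ge1$, $G(B,c,n)\le KB^K\sqrt{\ln c/n}$.*
3. *For some $K\ge1$, $G^\circ(B,c,n)\le K(B\ln c)^Kn^{-1/K}$.*

*Moreover, if $\ell_b$ is not a polynomial, then for every $\theta>0$,*

$$\liminf_{n\to\infty}G^\circ\big(n^\theta,\lceil\exp(n^\theta)\rceil,n\big)>0.$$

A polynomial with a globally Lipschitz derivative has degree at most two. Among the smooth base losses of Zhang & Zhang (2025), only the quadratics therefore qualify.

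Smoothness does play a role when the norm is fixed. Say that $\ell_b$ has a *power rate at $B$* if, for some $K\ge1$, we have $G^\circ(B,c,n)\le K(\ln c)^Kn^{-1/K}$ for all $c\ge3$ and $n\ge1$.

**Theorem 5.6.** *Fix $B>0$.*

1. *A base loss that is real analytic near $[-2B,2B]$ has a power rate at $B$.*
2. *A base loss with a power rate at $B$ is infinitely differentiable on $(-B,B)$.*
3. *Some infinitely differentiable base losses have no power rate at $B$.*

*Remark* 5.7. Three familiar smooth losses thus behave in three different ways. The squared loss has a bound polynomial in all parameters. The logistic loss has a power rate at every fixed norm, but no bound polynomial in the norm. The squared hinge loss has no power rate even at $B=2$.

## 6. Lower Bounds for Margin Losses

In this section we first rule out fast bounds, and then prove a lower bound against all learners. Both results concern the Matched Ranking loss with plain linear predictors.

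A *margin loss* is a nonnegative base loss that is not identically zero and tends to $0$ at $+\infty$. The hinge, squared hinge, logistic, exponential and ramp losses are examples.

**Theorem 6.1.** *For every margin loss and every $\theta>0$, there is $\varepsilon>0$ with the following property. For each $\zeta>0$ and all large $n$, with $B=n^\theta$ and $c=\lceil\exp(n^\theta)\rceil$, there is a distribution under which, almost surely, some $\boldsymbol f\in\mathcal F_B$ has*

$$\widehat R_D(\boldsymbol f)\le\zeta\qquad\text{and}\qquad R(\boldsymbol f)\ge\varepsilon,$$

*although $\inf_{\mathcal F_B}R\le\zeta$. If $\ell_b$ vanishes for all large arguments, one may take $\zeta=0$.*

Consequently no margin loss admits a bound $R\le C\widehat R_D+\mathrm{poly}(B,\log c)/n^{\Omega(1)}$, for any constant $C$.

Let $R_{0/1}$ and $R_{\rm mar}$ be the risks for the base losses $\mathbf 1[t\le0]$ and $\mathbf 1[t<1]$. Let $n^*(B,c,\varepsilon)$ be the least sample size at which some learner guarantees

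$$\mathbb E\,R_{0/1}(\hat{\boldsymbol f})<\inf_{\boldsymbol f\in\mathcal F_B}R_{\rm mar}(\boldsymbol f)+\varepsilon$$

in every dimension and for every balanced distribution. The learner may be randomized and may return any scoring function.

**Lemma 6.2.** *Suppose an $(N,m,d,s,\lambda)$ shift code exists. If $B^2\ge17sd$, $c\ge9m$ and $\varepsilon=\lambda/(8\sqrt s)$, then $n^*(B,c,\varepsilon)>2\varepsilon N$.*

**Theorem 6.3.**

1. *For every large $T$, there are $B,c,\varepsilon$ with $B,\ln c,1/\varepsilon\le T$ and $n^*(B,c,\varepsilon)\ge T^{\Omega(\ln T/\ln\ln T)}$.*
2. *For every $\theta>0$, there are $K$ and arbitrarily large $B$ such that $n^*(B,c,B^{-\theta})\ge B^{4-\theta}$ for some $c\le B^K$.*

*Remark* 6.4. For the full Ranking loss, minimizing the empirical ramp loss gives the same guarantee with $O(B^2/\varepsilon^2)$ examples, by Remark 4.6. Part 2 shows that this rate is lost even when $c$ is polynomial in $n$.

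## 7. Discussion

Theorem 5.5 is an exact characterization, but two quantitative questions remain open. At a fixed norm, we have not located the boundary between infinite differentiability and analyticity. For $n^*$, Theorem 4.4 and Jackson's theorem give the upper bound $e^{O(B/\varepsilon)}\ln c$, while our lower bound is only quasipolynomial. Better shift codes would narrow both gaps. A recent preprint (arXiv:2612.15483) reduces the communication of two-server retrieval to $(\log N)^{O(\log\log N)}$. We have not determined whether that scheme fits Definition 5.1.

For convex base losses, our lower bounds concern uniform convergence and the worst empirical minimizer. If $\ell_b$ is convex and $\rho$-Lipschitz, then $\ell_E$ is $O(\rho/\sqrt c)$-Lipschitz in a weight matrix of Frobenius norm at most $B\sqrt c$. Stochastic gradient descent therefore has excess risk $O(\rho B/\sqrt n)$. Theorem 6.3 shows that no algorithm has a comparable guarantee for the 0-1 loss.

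## 8. Conclusion

Once the Ranking loss is restricted to fewer pairs, smoothness of the base loss no longer controls the dependency on the number of labels. Bounds polynomial in the norm and in $\log c$ hold exactly for polynomial base losses. Every other continuous base loss has a nonzero finite difference of each order, which lets the predictor encode a retrieval scheme and overfit.

# A. Appendix

## A.1. Appendix Outline

Section A.2 states the known results that we use. Sections A.3, A.4 and A.5 prove the results of Sections 4, 5 and 6, respectively.

## A.2. Preliminaries

We use the standard symmetrization inequality $\mathbb E\sup|R-\widehat R_D|\le2\,\mathbb E\hat{\mathfrak R}_D(\mathcal L_E)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_r}$ is the Schatten $r$-norm.

**Lemma A.1** (Ball et al., 1994, by iterating their two-point inequality). *For $r\ge2$ and matrices $Z_i$ of equal size,*

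$$\mathbb E\Big\|\sum_i\epsilon_iZ_i\Big\|_{S_r}^2\le(r-1)\sum_i\|Z_i\|_{S_r}^2.$$

**Lemma A.2** (Tropp, 2015, Theorem 7.7.1). *Let $X_i$ be independent centered symmetric matrices with $X_i\preceq I$ and $\sum_i\mathbb EX_i^2\preceq W$. For $t\ge\sqrt{\|W\|}+1/3$,*

$$\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+t/3}\Big).$$

**Lemma A.3** (Classical; see DeVore & Lorentz, 1993).

1. *A polynomial of degree $k$ bounded by $M$ on $[-1,1]$ is bounded by $\varrho^kM$ on and inside the complex ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$.*
2. *If $\ell_b$ is real analytic near $[-2B,2B]$, then $\mathcal E_k=O(\varrho^{-k})$ for some $\varrho>1$.*
3. *A continuous function whose differences of order $r$ all vanish is a polynomial of degree less than $r$.*
4. *Suppose the differences of some fixed order and step $\eta$ of a continuous function are uniformly $O(\eta^\beta)$ on a compact interval. Then the function is $C^k$ on the interior for every integer $k<\beta$.*

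## A.3. Tighter and Faster Bounds for Polynomial Base Losses

### A.3.1. Proof of Lemma 4.3

**Proof Sketch**: Each monomial of the loss is a bilinear form in tensor powers of the weights. Its Rademacher complexity is bounded by the norm of a random matrix sum, which balance controls.

**Step 1**: We expand the loss. Let $P(u)=\ell_b(2Bu)$, so that $|\ell_b|_B$ is the sum of the absolute coefficients of $P$. The ellipse with $\varrho=1+\sqrt2$ contains the unit disc. Lemma A.3(1), Parseval's identity and Cauchy–Schwarz give

$$|\ell_b|_B\le\sqrt{k+1}\,(1+\sqrt2)^kM\le4^kM.$$

Put $g_j=f_j/B$. Then $\ell_b(f_p-f_q)=P((g_p-g_q)/2)$ is a combination of monomials $g_p^ag_q^{a'}$ whose absolute coefficients sum to at most $|\ell_b|_B$. It suffices to treat one monomial.

**Step 2**: We write the monomial as a bilinear form. Let $C_i$ be the $c\times c$ matrix with entries $1/|E(\boldsymbol y_i)|$ on $E(\boldsymbol y_i)$ and zero elsewhere. Define

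$$U_a=\big((\boldsymbol w_j/B)^{\otimes a}\big)_{j\in[c]},\qquad V_{i,a}:(u_j)_j\mapsto\big(\langle u_j,\phi_j(\boldsymbol x_i)^{\otimes a}\rangle\big)_j.$$

Then $\|U_a\|_2\le\sqrt c$ and $\|V_{i,a}\|\le1$. With $Z_i=V_{i,a}^\top C_iV_{i,a'}$,

$$\Big|\sum_i\epsilon_i\sum_{p,q}(C_i)_{pq}\,g_p(\boldsymbol x_i)^ag_q(\boldsymbol x_i)^{a'}\Big|=\Big|U_a^\top\Big(\sum_i\epsilon_iZ_i\Big)U_{a'}\Big|\le c\,\Big\|\sum_i\epsilon_iZ_i\Big\|.$$

**Step 3**: We bound the matrix sum. The row and column sums of $C_i$ are at most $3/c$, so $\|C_i\|\le3/c$. Also $\|C_i\|_{S_2}^2=1/|E(\boldsymbol y_i)|\le\kappa/c^2$. For $r=2\ln\kappa\ge2$,

$$\|Z_i\|_{S_r}\le\|C_i\|_{S_r}\le\big((3/c)^{r-2}\kappa/c^2\big)^{1/r}\le3\sqrt e/c.$$

Lemma A.1 gives $c\,\mathbb E\|\sum_i\epsilon_iZ_i\|\le3\sqrt{2e\,n\ln\kappa}\le7\sqrt{n\ln\kappa}$. Dividing by $n$ completes the proof. ∎

### A.3.2. Proof of Theorem 4.4

Replace $\ell_b$ by its best approximation of degree at most $k$. This changes $|R-\widehat R_D|$ by at most $2\mathcal E_k$, and the approximation is bounded by $2M$. Symmetrization and Lemma 4.3 give the inequality.

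The second claim follows because $\mathcal E_k\to0$ and we may take $\kappa=3c$. The analytic claim is trivial if $n<\ln\kappa$. Otherwise take $k=\lfloor\frac14\log_4(n/\ln\kappa)\rfloor$ and apply Lemma A.3(2). ∎

### A.3.3. Proof of Theorem 4.5

**Proof Sketch**: The loss is a positive semidefinite quadratic form in the weights. We compare its empirical and expected matrices.

**Step 1**: For $u=(u_0,u_1,\dots,u_c)$ with $u_0\in\mathbb R$, define the symmetric matrix $Q=Q(\boldsymbol x,\boldsymbol y)$ by

$$u^\top Qu=\frac1{|E(\boldsymbol y)|}\sum_{(p,q)\in E(\boldsymbol y)}\Big(t_0u_0-B\sqrt c\,\langle u_p,\phi_p(\boldsymbol x)\rangle+B\sqrt c\,\langle u_q,\phi_q(\boldsymbol x)\rangle\Big)^2.$$

The loss of $\boldsymbol f$ is the value at $u_0=1$, $u_j=\boldsymbol w_j/(B\sqrt c)$, and this $u$ has $\|u\|_2^2\le2$.

Put $V=3t_0^2+9B^2$. Bounding each square by three times the sum of the squares of its terms, and using balance, gives $0\preceq Q\preceq VI$. Also $\operatorname{tr}Q\le t_0^2+2B^2c\le cV$.

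**Step 2**: Put $\Sigma=\mathbb EQ$, $g=\ln(cn/\delta)\ge1$ and $\nu=16Vg/n$. The claim is $R\le2\widehat R_D+2\nu$, which is immediate if $\|\Sigma\|\le\nu$. Assume $\|\Sigma\|>\nu$. Since $\|\Sigma\|\le V$, this implies $n>16g$.

Let $\Sigma_\nu=\Sigma+\nu I$ and $X_i=\Sigma_\nu^{-1/2}(\Sigma-Q_i)\Sigma_\nu^{-1/2}$. Then $X_i\preceq I$ and

$$\sum_i\mathbb EX_i^2\preceq W:=\frac{nV}{\nu}\Sigma\Sigma_\nu^{-1},\qquad\|W\|\le\frac{n^2}{16g},\qquad\frac{\operatorname{tr}W}{\|W\|}\le\frac{2cV}{\nu}.$$

The last inequality uses $\|\Sigma\Sigma_\nu^{-1}\|\ge1/2$.

Lemma A.2 applies with $t=n/2$. Since $\|W\|+n/6\le n^2/(8g)$, its right side is at most $cn\,e^{-g}=\delta$. Outside that event, $\Sigma-\frac1n\sum_iQ_i\preceq\frac12\Sigma_\nu$. Hence $\Sigma\preceq\frac2n\sum_iQ_i+\nu I$, and evaluating at $u$ proves the claim. ∎

## A.4. Lower Bounds for Non-Polynomial Base Losses

### A.4.1. Proof of Lemma 5.2

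**Proof Sketch**: The codes are versions of the Hadamard code, the Dvir–Gopi scheme and the covering scheme of Chor et al. Their translations become integer shifts when vectors are written as digit strings.

**Step 1**: For part 1, let $t_j$ be the base-4 digits of $t$. Put $a^\sigma(t)=\sum_j\sigma_jt_j\bmod2$, $\tau_i=4^{i-1}$ and $A=\mathbb Z_m$. If $t_i\ne3$, there is no carry and $\pi_i^\sigma(t)=\sigma_i$. So $\mu_0=1/4$ and $\lambda=1/2$ are valid.

**Step 2**: The other two codes use the following embedding. Let $p$ be a prime dividing $L-1$, and let $m=L^H$. Let $z(t)\in\mathbb F_p^H$ list the base-$L$ digits of $t$ modulo $p$. Let $A$ consist of those $t$ with no digit equal to $L-1$. For $v\in\{0,1\}^H$ put $\tau(v)=\sum_{e=1}^Hv_eL^{e-1}$.

No carry occurs when $\tau(v)$ is added to $t\in A$, so

$$z(t+\tau(v))=z(t)+v\qquad(t\in A).\tag{1}$$

For uniform $t\in A$, the vector $z(t)$ is uniform. Moreover $|A|/m\ge e^{-H/(L-1)}$.

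**Step 3**: For part 2, index the message by $[h]^k$. For $p\in\{2,3\}$, let $q_p$ be the least power of $p$ exceeding $\sqrt k$. Then $q_p\le p\sqrt k$ and $q_2q_3>k$.

In characteristic $p$, the $q_p$-th forward difference of a $q_p$-periodic function vanishes. Newton's expansion therefore gives $\gamma_{p,e}\in\mathbb F_p$ with

$$\mathbf 1[a\equiv k\bmod q_p]=\sum_{e<q_p}\gamma_{p,e}\binom ae\quad\text{in }\mathbb F_p,\text{ for all integers }a\ge0.$$

Let $\Omega_p=\{(S,\xi):S\subseteq[k],\ |S|<q_p,\ \xi\in[h]^S\}$. Define vectors indexed by $\Omega_p$:

$$v_p(i)_{S,\xi}=\mathbf 1[i_S=\xi],\qquad u_p(j)_{S,\xi}=\gamma_{p,|S|}\,\mathbf 1[j_S=\xi].$$

If $i$ and $j$ agree in exactly $a$ coordinates, then $\langle v_p(i),u_p(j)\rangle=\mathbf 1[a\equiv k\bmod q_p]$ in $\mathbb F_p$. Both inner products equal $1$ when $i=j$. When $i\ne j$, at least one is $0$, because $0<k-a<q_2q_3$.

Apply Step 2 with $p=3$, $H=|\Omega_3|$ and $L=3H+1$. Put $\tau_i=\tau(v_3(i))$, $I_i=\operatorname{supp}v_2(i)$ and

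$$a^\sigma(t)=\sum_j\sigma_j\,\mathbf 1[\langle z(t),u_3(j)\rangle=0]\;u_2(j)\in\mathbb F_2^{\Omega_2}.$$

For $t\in A$ and $z=z(t)$, identity (1) gives

$$\pi_i^\sigma(t)=\sum_j\sigma_j\Big(\mathbf 1[\langle z+v_3(i),u_3(j)\rangle=0]+\mathbf 1[\langle z,u_3(j)\rangle=0]\Big)\langle v_2(i),u_2(j)\rangle.$$

For $j\ne i$, either the last factor is zero or the two indicators cancel. Hence

$$\pi_i^\sigma(t)=\sigma_i\,\mathbf 1\big[\langle z,u_3(i)\rangle\in\{0,2\}\big].$$

Since $u_3(i)\ne0$, we get $\mu_i(\sigma)=\frac23\sigma_i|A|/m$. Here $\frac23|A|/m\ge\frac23e^{-1/3}>\frac13$.

It remains to check the sizes. We have $s=\sum_{e<q_2}\binom ke\ge2$, which does not depend on $h$. Also $|\Omega_p|\le(hk+1)^{q_p-1}$. This bounds $d=|\Omega_2|$ and gives

$$\ln(9m)=\ln 9+H\ln(3H+1)\le5H^2\le(hk+1)^{6\sqrt k}.$$

**Step 4**: For part 3, apply Step 2 with $p=2$, $H=kh$ and $L=2h+1$. Then $m\le N^{3h}$ and $|A|/m\ge e^{-k/2}\ge2^{-k}$. Index the digits by $[k]\times[h]$, and let

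$$F^\sigma(z)=\sum_{j\in[h]^k}\sigma_j\prod_{e=1}^kz_{e,j_e}.$$

Write $v_{S,\xi}$ for the indicator vector of $\{(e,\xi_e):e\in S\}$. The symbol $a^\sigma(t)$ lists $F^\sigma(z(t)+v_{S,\xi})$ for all $|S|<k/2$ and $\xi\in[h]^S$. Put $I_i=\{(S,i_S):|S|<k/2\}$ and $\tau_i=\tau(v_{[k],i})$. Then $s=2^{k-1}$ and $d\le s\sqrt N$.

For $t\in A$, the shift replaces each $S$ by its complement. As $k$ is odd, every subset of $[k]$ is read exactly once, and

$$\pi_i^\sigma(t)=\sum_{S\subseteq[k]}F^\sigma(z+v_{S,i_S})=\sum_j\sigma_j\prod_{e=1}^k\big(2z_{e,j_e}+\mathbf 1[i_e=j_e]\big)=\sigma_i.\qquad∎$$

### A.4.2. Proof of Lemma 5.3

**Proof Sketch**: An interval of relevant labels makes the Matched Ranking loss compare positions $t+\tau_i$ and $t$. Random signs in the input erase everything about the bits read except their parity. The effect of that parity on the expected loss is exactly $\Delta_s(b,\eta)$.

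**Step 1**: We define the distribution. Number the labels $0,\dots,c-1$. Choose a multiple $r$ of $m$ with $c/3\le r<c/3+m$. Since $c\ge9m$, we have $2r+m\le c$.

Let $\boldsymbol y^{(i)}$ have relevant set $\{r+\tau_i,\dots,2r+\tau_i-1\}$. It is balanced, and its matched pairs are $(r+\tau_i+t,\,t)$ for $0\le t<r$.

Fix a sign $\varsigma$. To draw an example, choose $i\in[N]$ uniformly. Choose $\xi,\xi'\in\{0,\pm1\}^d$ with support $I_i$, uniformly subject to their $2s$ nonzero entries having product $\varsigma$. Output the label vector $\boldsymbol y^{(i)}$ and the unit vector

$$\boldsymbol x=\Big(\frac1{\sqrt2},\ \frac{\xi}{2\sqrt s},\ \frac{\xi'}{2\sqrt s}\Big).$$

**Step 2**: We define a predictor $\boldsymbol f^\sigma$ for each message. Reading labels modulo $m$ and powers coordinatewise, set

$$\boldsymbol w_p=\Big(\frac b{\sqrt2},\ 2\sqrt s\,\eta\,(-1)^{a^\sigma(p)},\ 0\Big)\quad(p\ge r),$$

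$$\boldsymbol w_q=-\Big(\frac b{\sqrt2},\ 0,\ 2\sqrt s\,\eta\,\mathbf 1_A(q)(-1)^{a^\sigma(q)}\Big)\quad(q<r).$$

The squared norms are at most $b^2/2+4sd\eta^2\le B^2$. The score difference on pair $t$ is

$$b+\eta\Big(\sum_{l\in I_i}\xi_l(-1)^{a^\sigma_l(t+\tau_i)}+\mathbf 1_A(t)\sum_{l\in I_i}\xi'_l(-1)^{a^\sigma_l(t)}\Big).\tag{2}$$

**Step 3**: We compute the expected loss $L_i(\sigma)$ of $\boldsymbol f^\sigma$ given $i$.

If $t\notin A$, the bracket in (2) is a sum of $s$ independent uniform signs. Its law does not depend on $i$ or $\sigma$.

If $t\in A$, the bracket is a sum of $2s$ signs that are uniform subject to having product $\varsigma(-1)^{\pi_i^\sigma(t)}$. Each number $u$ of minus signs with the permitted parity has probability $2^{1-2s}\binom{2s}u$. So the mean loss under product $+1$, minus the mean loss under product $-1$, equals $\Delta_s(b,\eta)$.

Averaging over $t$ gives

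$$L_i(\sigma)=\bar L-\varsigma\,\Delta_s(b,\eta)\,\mu_i(\sigma),\tag{3}$$

where $\bar L$ depends on neither $i$ nor $\sigma$.

**Step 4**: We choose the message. Let $\hat p_i$ be the frequency of index $i$ in the sample, and put $\sigma_i=\mathbf 1[\hat p_i<1/N]$. This choice does not depend on the signs in the inputs. By (3), given the indices, the conditional mean of $R(\boldsymbol f^\sigma)-\widehat R_D(\boldsymbol f^\sigma)$ has absolute value

$$|\Delta_s(b,\eta)|\sum_i\Big(\frac1N-\hat p_i\Big)\big(\mu_i(\sigma)-\mu_0\big)\ \ge\ \lambda\,|\Delta_s(b,\eta)|\sum_i\Big(\frac1N-\hat p_i\Big)_+.$$

Indeed, every summand on the left is nonnegative by Definition 5.1.

The last sum has expectation $\frac N{2n}\mathbb E|X|$, where $X$ is a centered $\mathrm{Binomial}(n,1/N)$ variable. Its variance $v$ is at least $n/(2N)$, and $\mathbb EX^4\le3v^2+v$. Hölder's inequality gives

$$\mathbb E|X|\ge\frac{v}{\sqrt{3v+1}}\ge\frac14\min\Big\{\frac nN,\sqrt{\frac nN}\Big\}.$$

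Jensen's inequality now yields the lemma. ∎

### A.4.3. Proof of Theorem 5.4

Since $\ell_b$ is not affine on $[-B,B]$, there are $b,\eta$ with $|b|+2\eta\le B$ and $\Delta_1(b,\eta)\ne0$. They satisfy $b^2/2+4\eta^2\le B^2$. Apply Lemma 5.3 to the first code, with $N=\lfloor\log_4(c/9)\rfloor\ge2$. The matching upper bound follows from Lemma 4.3 and $G\le2M$. ∎

### A.4.4. Proof of Theorem 5.5

**Step 1**: We fix the code. Given $\theta>0$, choose $k\ge2$ with $6/\sqrt k<\theta$, and put $h=\lceil(2n)^{1/k}\rceil$. Then $(hk+1)^{6\sqrt k}=o(n^\theta)$. For all large $n$, Lemma 5.2(2) supplies a one-sided code with

$$N\ge2n,\qquad\lambda=1/3,\qquad8sd\le n^\theta,\qquad\ln(9m)\le n^\theta,\tag{4}$$

where $s\ge2$ depends on $\theta$ but not on $n$.

**Step 2**: Suppose $\ell_b$ is not a polynomial. By Lemma A.3(3), there are $b,\eta$, independent of $n$, with $\Delta_s(b,\eta)\ne0$. For large $n$ we have $b^2/2+4sd\eta^2\le n^{2\theta}$. Lemma 5.3 gives

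$$G^\circ\big(n^\theta,\lceil\exp(n^\theta)\rceil,n\big)\ge|\Delta_s(b,\eta)|/24.$$

This proves the final assertion. For $\theta<1/(2K^2)$ it contradicts statement 3, so 3 implies 1. Lemma 4.3 with $\kappa=3c$ shows that 1 implies 2. Finally, 2 implies 3 after increasing $K$. ∎

### A.4.5. Proof of Theorem 5.6

**Step 1**: Part 1 is contained in Theorem 4.4.

**Step 2**: For part 2, suppose the power rate holds with constant $K$. Fix $\theta<1/(2K^2)$, and use the codes (4) with $c=9m$. The norm condition of Lemma 5.3 holds whenever $|b|\le B$ and $\eta\le Bn^{-\theta/2}$. For such $b$ and $\eta$,

$$|\Delta_s(b,\eta)|\le24Kn^{K\theta-1/K}\le24Kn^{-1/(2K)}.$$

For small $\eta$, take $n=\lfloor(B/\eta)^{2/\theta}\rfloor$. This gives $|\Delta_s(b,\eta)|=O(\eta^{1/(K\theta)})$, uniformly over $|b|\le B$. By Lemma A.3(4), $\ell_b$ is $C^k$ on $(-B,B)$ for every $k<1/(K\theta)$. Now let $\theta\to0$.

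**Step 3**: For part 3, consider the Fréchet space $C^\infty[-2B,2B]$. As a function of the base loss, $G^\circ(B,c,n)$ is a seminorm bounded by twice the uniform norm. The set $\mathcal S_K$ of losses with power-rate constant $K$ is therefore convex, symmetric and closed.

If these sets covered the space, Baire's theorem would give some $\mathcal S_K$ an interior point. By convexity and symmetry, it would then contain every infinitely differentiable function of sufficiently small $C^k$ norm, for some $k$. In particular, it would contain the mollifications of a small multiple of $|t|^{k+1/2}$. Their uniform limit would have a power rate, contradicting part 2. ∎

## A.5. Lower Bounds for Margin Losses

### A.5.1. Proof of Theorem 6.1

Choose $t_0$ with $\ell_b(t_0)>0$, and choose $\eta>0$ so that $\ell_b\le\zeta$ on $[t_0+2\eta,\infty)$. Use the construction of Section A.4.2 with the codes (4), $\varsigma=-1$ and $b=t_0+2s\eta$. The norm condition holds for large $n$. Set $\sigma_i=0$ exactly for the indices that occur in the sample.

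Consider a training example. The code is one-sided, so on every active pair the $2s$ signs in (2) have product $-1$. They are therefore not all negative, and the score difference is at least $t_0+2\eta$. On an inactive pair it is at least $t_0+s\eta\ge t_0+2\eta$. Hence $\widehat R_D(\boldsymbol f^\sigma)\le\zeta$.

At least half of the indices are unseen. For each of them, at least a third of the pairs are active with sign product $+1$. On such a pair, all signs are negative with probability $2^{1-2s}$, and the score difference is then $t_0$. Thus

$$R(\boldsymbol f^\sigma)\ge\varepsilon:=4^{-s}\ell_b(t_0)/3,$$

which does not depend on $\zeta$ or $n$.

Finally, keeping only the first coordinate of each weight vector makes every score difference equal to $b$. That predictor has risk at most $\zeta$. ∎

### A.5.2. Proof of Lemma 6.2

**Proof Sketch**: The message decides the orientation of the pairs. The predictor $\boldsymbol f^\sigma$ beats random guessing, while no learner can do so on an unseen index.

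**Step 1**: Use Section A.4.2 with $b=1$, $\eta=2$ and $\ell_b(t)=\mathbf 1[t\le0]$. The derivation of (3) did not use continuity, and the norm condition holds because $1/2+16sd\le B^2$.

All score differences (2) are odd integers. The 0-1 and margin losses of $\boldsymbol f^\sigma$ therefore agree, and reversing a pair changes its loss from $l$ to $1-l$. Moreover,

$$\Delta:=|\Delta_s(1,2)|=2^{1-2s}\Big|\sum_{u>s}(-1)^u\binom{2s}u\Big|=4^{-s}\binom{2s}s\ge\frac1{2\sqrt s}.$$

Choose $\varsigma$ so that (3) reads $L_i(\sigma)=\bar L+\Delta\mu_i(\sigma)$.

**Step 2**: Obtain a distribution $P_\sigma$ by replacing $\boldsymbol y^{(i)}$ with $-\boldsymbol y^{(i)}$ whenever $\sigma_i=1$. This preserves balance and reverses each matched pair.

Given $i$, the margin risk of $\boldsymbol f^\sigma$ under $P_\sigma$ is at most $\bar L+\Delta\mu_0$ if $\sigma_i=0$. It is at most $1-\bar L-\Delta(\mu_0+\lambda)$ if $\sigma_i=1$. For uniformly random $\sigma$, its mean risk is therefore at most $\frac12-\frac{\lambda\Delta}2\le\frac12-2\varepsilon$.

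**Step 3**: If the test index $i$ is absent from the sample, then $\sigma_i$ is independent of the sample and of the test input. Any scoring function errs on at least one orientation of each pair. Every learner thus has mean risk at least $\frac12(1-n/N)$, which is at least $\frac12-\varepsilon$ when $n\le2\varepsilon N$. For some $\sigma$, its expected excess risk is at least $\varepsilon$. ∎

### A.5.3. Proof of Theorem 6.3

For part 1, take the second code with $h=k$, where $k$ is largest subject to $24(k^2+1)^{6\sqrt k}\le T$. Put $B=\sqrt{17sd}$, $c=9m$ and $\varepsilon=1/(24\sqrt s)$. Since $s\le d$, the quantities $B$, $\ln c$ and $1/\varepsilon$ are at most $T$. We have $\ln T=\Theta(\sqrt k\ln k)$, so

$$\ln N=k\ln k=\Theta(\ln^2T/\ln\ln T).$$

Lemma 6.2 gives $n^*>N/T$, as required.

For part 2, take the third code, and put $\nu=1/\log_2h$, so that $2^k=N^\nu$. Then $B=3N^{1/4+\nu}$ satisfies $B^2\ge17sd$, and $c=9m\le B^{12h}$. Lemma 6.2 applies with $\varepsilon\ge N^{-3\nu/2}/8$ and gives $n^*>N^{1-3\nu/2}/4$.

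Choose $h$ large in terms of $\theta$, and let $k\to\infty$ through odd values. Eventually $\varepsilon\ge B^{-\theta}$ and $n^*(B,c,\varepsilon)\ge B^{4-\theta}$. Since $n^*$ is nonincreasing in $\varepsilon$, the claim follows with $K=12h$. ∎
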